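\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Elicitable Magnitude-Propensity Measures:\\ an Axiomatic Derivation of Risk Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faugeras and Pag\`es summarize a loss $X$ by a magnitude $m$ and a propensity $p$, obtained by quantizing its law on two points $\{0,m\}$. We determine which summaries of this kind are elicitable. We consider all normalized, possibly set-valued maps $X\mapsto(m,p)$ which are equivariant under scaling and thinning and keep $m$ within the range of the losses. The non-zero values of each risk are assumed bounded away from $0$ and $\infty$, and scores are assumed continuous, up to a jump at zero loss. Such a map is elicitable if and only if $m$ minimizes an expected cost $\E\,d(X,m)$ and $p$ is given by a Pythagorean identity $\E X^\gamma=pm^\gamma+\kappa\,\E\,d(X,m)$. Suppose in addition that the score has no jump and that, among risks of equal propensity, the magnitude is comonotonic additive and monotone in the increasing convex order. Then a single parameter $\gamma>1$ remains: $m$ is the Expected Shortfall $ES_p(X)$ at a tail probability $p$ maximizing $p^{1/\gamma}ES_p(X)$. The value $\gamma=2$ gives the pair of Faugeras and Pag\`es. Its analogues for the Wasserstein distances of other orders are not elicitable, and neither is its three-point extension.
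\end{abstract}

\section{Introduction and outline}

A loss can be threatening because it is severe or because it is frequent. Faugeras and Pag\`es \cite{FP} proposed to report the two effects separately. They replace the law of $X\ge0$ by the nearest law $(1-p)\delta_0+p\delta_m$ in the Wasserstein metric $W_2$, and call $m$ the magnitude and $p$ the propensity of $X$. One of their motivations is elicitability, the property of minimizing an expected score, on which regression and the comparison of forecasts rest. Expected Shortfall acquires this property only when it is reported with a second number, which speaks for bivariate risk measures. They do not examine whether their own pair is elicitable, and they leave the choice among its variants to the user. Bonollo et al.\ \cite{BGMO}, who apply a three-point variant to bank data, defer elicitability to later work.

In this paper we start from the requirements instead of a construction. A change of monetary unit should act on the magnitude only. Making the whole loss less likely should act on the propensity only. Which pairs with these two symmetries are elicitable?

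Our first result, Theorem \ref{thm:class}, answers this question for continuous scores, in the setting of Definitions \ref{def:mp} and \ref{def:el}. The magnitude must minimize an expected cost, and the propensity must satisfy, for some exponent $\gamma$ and some $\kappa\in\{-1,0,1\}$,
$$\E X^\gamma=pm^\gamma+\kappa\times(\text{minimal expected cost}).$$
For quadratic quantization this is the usual decomposition of the second moment into a quantized part and a distortion. We do not assume that the score is differentiable or homogeneous, nor that the pair is single-valued or continuous. This matters here, because optimal quantizers can jump.

Our second result, Theorem \ref{thm:axiom}, adds continuity of the score at zero loss and two classical axioms, comonotonic additivity and risk aversion. These axioms are imposed only between risks of equal propensity. Exactly one family survives. It is indexed by $\gamma>1$ and consists of constrained two-point quantizers, with the pair of \cite{FP} at $\gamma=2$. Thus quantization, Expected Shortfall and the rule selecting its level all follow from axioms which mention none of them.

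The paper is organized as follows. Section \ref{sec:axioms} gives the definitions, discusses earlier work, and shows that risk quantization is elicitable. Section \ref{sec:theory} proves the two theorems. Section \ref{sec:variants} shows that elicitability is lost if $W_2$ is replaced by another $W_r$, or if a third point is added. Section \ref{sec:conclusion} concludes.

\section{The axiomatic approach to magnitude and propensity}\label{sec:axioms}

\subsection{Magnitude and propensity correspond to two symmetries}

We work on an atomless probability space. Let $\mathcal X$ be the set of random variables $X\ge0$ with $P(X>0)>0$ whose non-zero values lie in a compact subset of $(0,\infty)$. Write $\mu_X$ for the restriction of the law of $X$ to $(0,\infty)$. The set of possible reports is $\mathcal R:=(0,\infty)\times(0,1]$.

\begin{definition}\label{def:mp}
A magnitude-propensity measure is a law-invariant map $T$ from $\mathcal X$ to the non-empty subsets of $\mathcal R$ with the following properties.
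\begin{itemize}
\item[(N)] Normalization: $T(1)=\{(1,1)\}$, and $m$ lies in the convex hull of the support of $\mu_X$ whenever $(m,p)\in T(X)$.
\item[(S)] Scaling: $T(aX)=\{(am,p):(m,p)\in T(X)\}$ for $a>0$.
\item[(T)] Thinning: $T(X\one_B)=\{(m,qp):(m,p)\in T(X)\}$ if the event $B$ is independent of $X$ and has probability $q>0$.
\end{itemize}
\end{definition}

It follows that $T(m\one_A)=\{(m,P(A))\}$, and that $p\le P(X>0)$ whenever $(m,p)\in T(X)$. For a map defined on a larger class of risks, our theorems apply to its restriction to $\mathcal X$.

\begin{definition}\label{def:el}
A score is a function $S:\mathcal R\times[0,\infty)\to\R$ whose restrictions to $\mathcal R\times(0,\infty)$ and to $\mathcal R\times\{0\}$ are continuous. It is continuous at zero if it is continuous on all of $\mathcal R\times[0,\infty)$. The map $T$ is elicitable if, for some score $S$,
$$T(X)=\argmin_{(m,p)\in\mathcal R}\E\,S(m,p,X),\qquad X\in\mathcal X.$$
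\end{definition}

The possible jump at zero accommodates frequency-severity models, which distinguish a very small claim from no claim.

We index Expected Shortfall by the tail probability: with $Q_X$ the quantile function,
$$ES_p(X):=\frac1p\int_{1-p}^1Q_X(u)\,du,\qquad 0<p\le1.$$
Recall that $X\le_{icx}Y$, in the increasing convex order, if and only if $ES_p(X)\le ES_p(Y)$ for all $p$. The next two axioms concern risks $X,Y$ which share a propensity, so that $(m,p)\in T(X)$ and $(m',p)\in T(Y)$.
\begin{itemize}
\item[(C)] \emph{Comonotonic additivity:} if $X$ and $Y$ are comonotonic, then $(m+m',p)\in T(X+Y)$.
\item[(R)] \emph{Risk aversion:} if $X\le_{icx}Y$, then $m\le m'$.
\end{itemize}

\subsection{Elicitability of univariate and bivariate risk measures}

The univariate case is well understood. Under continuity conditions, elicitability amounts to convexity of the level sets \cite{SPWZ}. The elicitable coherent risk measures are expectiles, and the mean is the only comonotonic additive one \cite{Weber,Ziegel,DBBZ}. Positively homogeneous functionals of positive risks are studied in \cite{ABL}.

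For vectors, the known results mostly start from a given functional or a given form. Fissler and Ziegel \cite{FZ} showed that $(VaR,ES)$ is elicitable. They also developed Osband's principle \cite{Osband}, which describes the smooth scores of a functional whose identification function is known. Wang and Wei \cite{WW} treat pairs of signed Choquet integrals, one of which is a $VaR$. Closest to our first theorem is the result of Frongillo and Kash \cite{FK} that a minimizer is jointly elicitable with the minimal expected loss, or Bayes risk; see also \cite{EMWW}. The sufficiency half of Theorem \ref{thm:class} is an application of their construction. The new part is the converse under (N), (S) and (T). As noted in \cite{FK}, characterizations of elicitable vectors are available only in special cases.

On the quantization side, Nistor and Popescu \cite{NP} observe that the cutoff and the levels of a two-point quantizer minimize an expected score, and that the levels are neither monotone nor subadditive. Their report does not include the weights, which are the difficulty here.

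\subsection{Risk quantization is elicitable}

For $\gamma>1$, define
\begin{equation}\label{eq:Tgamma}
T_\gamma(X):=\Big\{(ES_p(X),p):\ p\in\argmax_{0<q\le1}\,q^{1/\gamma}ES_q(X)\Big\}.
\end{equation}
The squared $W_2$ distance from the law of $X$ to $(1-p)\delta_0+p\delta_m$ is $\E X^2-p(2mES_p(X)-m^2)$. Hence $T_2$ is the pair of \cite{FP}, with $p=1$ allowed. Put
$$w_\gamma(x):=(1+\gamma(x-1))_+,\qquad d_\gamma(x,m):=x^\gamma-m^\gamma w_\gamma(x/m).$$
The cost $d_\gamma(x,m)$ is the smaller of the Bregman divergences of the function $x^\gamma$ from $x$ to $0$ and from $x$ to $m$. Minimizing its expectation is Bregman quantization \cite{BMDG} with one center fixed at zero.

\begin{proposition}\label{prop:Tgamma}
Let $\gamma>1$, and let $X\ge0$ with $0<\E X^\gamma<\infty$.
\begin{enumerate}
\item[i)] $(m,p)\in T_\gamma(X)$ if and only if $m$ minimizes $\E\,d_\gamma(X,\cdot)$ and $\E X^\gamma=pm^\gamma+\E\,d_\gamma(X,m)$.
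\item[ii)] $T_\gamma(X)$ is the set of minimizers of the expectation of
\begin{equation}\label{eq:score}
S_\gamma(m,p,x):=m^{2\gamma}\big(p^2-2p\,w_\gamma(x/m)\big).
\end{equation}
\item[iii)] $T_\gamma$ is a magnitude-propensity measure satisfying (C) and (R). The index $mp^{1/\gamma}$ takes a single value on $T_\gamma(X)$. As a function of $X$, it is positively homogeneous, subadditive and monotone for $\le_{icx}$.
\end{enumerate}
\end{proposition}

\begin{proof}
i) The function $p\mapsto pES_p(X)^\gamma$ is continuous and positive, and it tends to $0$ as $p\to0$ by Jensen's inequality. So its maximum is attained. Let $V(m):=m^\gamma\E\,w_\gamma(X/m)$. Then
$$V(m)=\max_{0\le p\le1}\ p\big[m^\gamma+\gamma m^{\gamma-1}(ES_p(X)-m)\big],$$
where the expression is read as $0$ at $p=0$. For fixed $p>0$, the bracket has its unique maximum $ES_p(X)^\gamma$ at $m=ES_p(X)$. Therefore $T_\gamma(X)$ is the set of joint maximizers in $(m,p)$. Its magnitudes are the maximizers of $V$, and $pm^\gamma=\max V$.

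ii) We have $\E S_\gamma=(pm^\gamma-V(m))^2-V(m)^2$ with $V\ge0$, so i) applies.

iii) The function maximized in (\ref{eq:Tgamma}) equals $q^{1/\gamma-1}\E X$ for $q\ge P(X>0)$. Hence $p\le P(X>0)$, and (N), (S), (T) follow. Since $ES_q$ is comonotonic additive and a common maximizer of two functions maximizes their sum, (C) holds. The remaining claims follow from $m=ES_p(X)$ and $mp^{1/\gamma}=\max_qq^{1/\gamma}ES_q(X)$.
\end{proof}

The index in iii) is the classical Marcinkiewicz norm of weak $L^\gamma$. So the pair of \cite{FP} is elicited by $p^2m^4-2pm^3(2x-m)_+$, and $m\sqrt p$ has all the properties of a coherent risk measure except cash additivity.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Level sets and stability}

Let $T$ be a magnitude-propensity measure elicited by a score $S$. We regard $T$ as a function of $\mu=\mu_X$. By (T), it extends to all non-zero finite positive measures with compact support in $(0,\infty)$, through $T(q\mu)=\{(m,qp):(m,p)\in T(\mu)\}$ for $q>0$. We identify a density with its measure, write $|\mu|$ for the total mass, and write $\mu^h$ for the image of $\mu$ under $x\mapsto e^hx$.

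Until the end of Section \ref{sec:class}, the proofs write reports as $r=(t,p)$, with $t=\log m$. Let $M(\mu)$ be the set of the $t$ which occur in $T(\mu)$. Let $\cL$ be the set of measures admitting magnitude $1$ together with propensity $1$, and let $\cL_s$ be the set of $C^\infty$ densities in $\cL$. Then $\delta_1\in\cL$, every $\nu\in\cL$ has $|\nu|\ge1$, and
\begin{equation}\label{eq:normalize}
(t,p)\in T(\mu)\iff\mu^{-t}/p\in\cL.
\end{equation}
Put $c(r):=S(r,0)$ and $\ell(r,x):=S(r,0)-S(r,x)$. For $|\mu|\le1$, $T(\mu)$ is the set of maximizers of
$$F(r;\mu):=\int\ell(r,x)\,\mu(dx)-c(r).$$
The maximum $G(\mu)$ is a convex function of $\mu$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[i)] $\cL$ is convex. The functions $c(t,p)$ and $\ell(t,p,e^t)$ are strictly increasing in $p$.
\item[ii)] Let $\mu_n\to\mu$ weakly, all being probability measures on one compact subset of $(0,\infty)$. Assume that $\mu=\delta_1$, or that all these measures lie on one line segment. Then every sequence $r_n\in T(\mu_n)$ has a subsequence converging to a point of $T(\mu)$.
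\item[iii)] For each compact $K\subset(0,\infty)$, some $f\in\cL_s$ is positive on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) After multiplication by a small constant, two elements of $\cL$ have mass at most one and a common maximizer. This point is also a maximizer for their mixtures, so $\cL$ is convex. Let $p<p'$, and let $\Delta c,\Delta\ell$ be the increments of the two functions. Strict optimality for $p\delta_{e^t}$ and for $p'\delta_{e^t}$ gives $p\,\Delta\ell<\Delta c<p'\Delta\ell$. So both increments are positive.

ii) First, $\limsup G(\mu_n/2)\le G(\mu/2)$. On a segment this holds by convexity. If $\mu=\delta_1$, use $G(\mu_n/2)\le\int G(\delta_x/2)\,\mu_n(dx)$ and the continuity in $x$ of $G(\delta_x/2)=F(\log x,\frac12;\delta_x/2)$.

Take $(t,p)\in T(\mu)$, and put $r':=(t,p/2)\in T(\mu/2)$ and $r'':=(t,p/4)$. The identity $c(r)=F(r;\nu)-2F(r;\nu/2)$ holds for all $r$ and $\nu$, and $\liminf G(\mu_n)\ge G(\mu)$. Hence
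$$\liminf c(r_n)\ge G(\mu)-2G(\mu/2)\ge c(r')>c(r'').$$
Write $r_n=(t_n,p_n)$. By (N), $t_n$ is bounded. Since $r_n$ is optimal for $p_n\delta_{e^{t_n}}$, part i) gives
$$c(r_n)-c(r'')\le p_n\big[\ell(t_n,1,e^{t_n})-\ell(r'',e^{t_n})\big]=O(p_n).$$
So $p_n$ stays away from zero. A subsequence of $r_n$ converges, and its limit is optimal for $\mu$ by continuity.

iii) Take smooth probability densities which converge to $\delta_1$ as in ii) and are positive on a fixed neighbourhood of $K$. Their magnitudes tend to $1$. Normalize one of them, far enough in the sequence, by (\ref{eq:normalize}).
\end{proof}

Let $\cV$ be the space of Schwartz distributions $\xi$ on $(0,\infty)$ such that $\langle\xi,f\rangle$ is the same for all $f\in\cL_s$. Let $\cV_0$ be the subspace on which this common value is zero. These spaces replace the identification function of Osband's principle, which is not given to us.

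\begin{lemma}\label{lem:dim}
$\dim\cV_0\le1$.
\end{lemma}

\begin{proof}
Suppose that $\xi_1,\xi_2\in\cV_0$ are independent. Choose test functions $g_1,g_2\ge0$ and $\varepsilon>0$ such that the matrix $A(t):=(\langle\xi_i,g_j^{-t}\rangle)_{i,j}$ is invertible for $|t|\le\varepsilon$. By Lemma \ref{lem:basic} ii), there are a smooth density $f$ close to $\delta_1$ and $\eta>0$ such that
$$M(f+y_1g_1+y_2g_2)\subset[-\varepsilon,\varepsilon]\quad\text{for all }y\in[0,\eta]^2.$$
By (\ref{eq:normalize}), each such $y$ equals $-A(t)^{-1}(\langle\xi_i,f^{-t}\rangle)_i$ for some $|t|\le\varepsilon$. A smooth curve cannot cover a square, so this is a contradiction.
\end{proof}

\subsection{First-order conditions for a non-differentiable score}

We first smooth the score by averaging it over the two symmetries, a device familiar from representation theory. We then use the equality of mixed partial derivatives, as in \cite{FZ}. Write $D:=x\,\frac{d}{dx}$. If $\xi$ has a continuous primitive $\Xi$, and $f$ has bounded variation and compact support in $(0,\infty)$, put $\langle\xi,f\rangle:=-\int\Xi\,df$.

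\begin{proposition}\label{prop:foc}
There are a continuous function $w$ on $(0,\infty)$, a non-zero $\psi\in\cV_0$ and real numbers $\gamma,k$ with the following properties.
\begin{enumerate}
\item[i)] $\int w\,d\nu=1$ for all $\nu\in\cL$, so that $w(1)=1$. The pair $(w,\psi)$ is a basis of $\cV$, and
\begin{equation}\label{eq:ode}
\gamma w-Dw=k\psi.
\end{equation}
\item[ii)] Each $\xi\in\cV$ has a continuous primitive, and $\langle\xi,f\rangle$ is the same for all densities $f\in\cL$ of bounded variation.
\item[iii)] If $S$ is continuous at zero, then $\xi(\varepsilon\,\cdot)\to0$ in the sense of distributions as $\varepsilon\to0$, for each $\xi\in\cV$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $f_*\in\cL_s$ and a smooth probability density $\eta$ with compact support in $\R\times(0,1/|f_*|)$. Replace $F(t,p;\mu)$ by
$$\iint F(t+h,qp;q\mu^h)\,\eta(h,q)\,dh\,dq.$$
For $|\mu|\le1$, each integrand is maximal exactly on $T(\mu)$, by (S) and (T). So the new score still elicits $T$. For the same reason, any $(t,p)\in T(\mu)$ with $p\le1$ is a maximizer as soon as $|\mu|\le|f_*|$.

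From now on $F,\ell,c$ refer to the new score, and $\ell_0,c_0$ to the old one. A change of variables gives
$$\lambda(t,p,x):=\ell(t,p,e^tx)=\iint\frac q{p^2}\,\ell_0(h,q,e^hx)\,\eta(h-t,q/p)\,dh\,dq.$$
Thus $\lambda$ has derivatives of all orders in $(t,p)$, and they are continuous in $(t,p,x)$. Likewise $c$ is smooth. By Lemma \ref{lem:basic} i),
$$c_p(t,p)=\iint\frac q{p^2}\,\eta(h-t,q/p)\,c_0(h,dq)\,dh>0.$$

Let $p<1$ and $\nu\in\cL$. The function $F(\cdot\,;p\nu^t)$ is differentiable in its second variable. If $\nu$ is a density $f$ of bounded variation, an integration by parts in $x$ shows that it is also differentiable in its first variable. When $p|\nu|\le|f_*|$ it is maximal at $(t,p)$, and so
\begin{equation}\label{eq:foc}
p\int\lambda_p\,d\nu=c_p,\qquad p\,\langle\lambda_t-D\lambda,f\rangle=c_t.
\end{equation}
The restriction on the mass can be dropped. Indeed, it is met by $(1-\varepsilon)f_*+\varepsilon\nu\in\cL$ for all small $\varepsilon\ge0$, and the equations (\ref{eq:foc}) are affine in $\varepsilon$.

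Let $w:=p\lambda_p/c_p$, evaluated at $(t,p)=(0,\frac12)$. Then $\int w\,d\nu=1$ on $\cL$. By (\ref{eq:foc}) and Lemma \ref{lem:dim}, we can write
\begin{equation}\label{eq:grad}
\lambda_p-\frac{c_p}p\,w=\beta(t,p)\,\psi,\qquad
\lambda_t-D\lambda-\frac{c_t}p\,w=\alpha(t,p)\,\psi.
\end{equation}
Here $\psi\in\cV_0$ is a non-zero value of one of the left-hand sides. If there is none, we take $\psi$, $\alpha$ and $\beta$ to be zero. Pairing with a test function shows that $\alpha$ and $\beta$ are smooth. Apply $\partial_t-D$ to the first equation and $\partial_p$ to the second, and subtract:
\begin{equation}\label{eq:mixed}
\frac{c_p}p\,Dw+\beta\,D\psi=\frac{c_t}{p^2}\,w+(\beta_t-\alpha_p)\,\psi.
\end{equation}
At $(0,\frac12)$ we have $\beta=0$, which gives (\ref{eq:ode}).

Suppose that $\psi=0$. Then $w(x)=x^\gamma$, and (\ref{eq:grad}) shows that $\ell(t,p,x)-\ell(0,\frac12,x)$ is a multiple of $x^\gamma$ for each $(t,p)$. So $T(\mu)$ depends only on $\int x^\gamma d\mu$. This is false for the measures $p\delta_m$. Hence $\psi\ne0$, and i) follows from Lemma \ref{lem:dim}.

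Every element of $\cV$ is a finite linear combination of distributions $\lambda_p$ and $\lambda_t-D\lambda$, taken at fixed reports. Since $D\lambda=(x\lambda)'-\lambda$, ii) follows from (\ref{eq:foc}). If $S$ is continuous at zero, then $\lambda,\lambda_t,\lambda_p$ tend to $0$ as $x\to0$. As $D$ commutes with dilations, this gives iii).
\end{proof}

\subsection{Main classification result}\label{sec:class}

A \emph{cost} is a continuous function $d:(0,\infty)^2\to[0,\infty)$ which vanishes exactly on the diagonal. We use the conventions $d(0,m)=0$, and $0^\gamma=0$ for every real $\gamma$.

\begin{theorem}\label{thm:class}
A magnitude-propensity measure $T$ is elicitable if and only if there are $\gamma\in\R$, $\kappa\in\{-1,0,1\}$ and a cost $d$ such that, for every $X\in\mathcal X$, $T(X)$ is the set of all $(m,p)\in(0,\infty)\times\R$ satisfying
\begin{equation}\label{eq:pyth}
m\in\argmin_{m'>0}\E\,d(X,m'),\qquad \E X^\gamma=pm^\gamma+\kappa\,\E\,d(X,m).
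\end{equation}
The representation can be chosen so that $d$ is homogeneous of degree $\gamma$ whenever $\kappa\ne0$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Following \cite{FK}, put $u=pm^\gamma$ and
$$S(m,p,x):=(2-\kappa e^{-u})\,d(x,m)+e^{-u}(x^\gamma-u-1).$$
Minimize $\E S$ over all $m,u>0$. For fixed $u$, the optimal $m$ are the minimizers of $\E\,d(X,\cdot)$. Let $d_*$ be the minimum and $u_*:=\E X^\gamma-\kappa d_*$, which is positive since $T(X)\subset\mathcal R$. What remains is $2d_*+e^{-u}(u_*-u-1)$, whose unique minimizer is $u_*$. So the set of minimizers is $T(X)$.

\medskip
\emph{Necessity.} We use the notation of Proposition \ref{prop:foc} and of its proof.

\medskip
\emph{Step 1: the case $D\psi\in\cV$.} By (\ref{eq:ode}), $\cV$ is invariant under $D$. It is therefore the solution space of a second-order Euler equation. It is invariant under dilations and has one of the bases
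$$(x^a,\ x^{a+b}),\qquad(x^a,\ x^a\log x),\qquad(x^a\cos(b\log x),\ x^a\sin(b\log x)),$$
with $b\ne0$. By (\ref{eq:grad}), $D\lambda$ is continuous, so $\lambda$ is $C^1$. Both equations (\ref{eq:foc}) then hold for every $\nu\in\cL$. Since $\delta_1\in\cL$, we get $\int\xi\,d\nu=\xi(1)$ for $\xi\in\cV$ and $\nu\in\cL$. By (\ref{eq:normalize}), every magnitude-propensity pair of $\mu$ satisfies
$$\int\xi\,d\mu=p\,\xi(m),\qquad\xi\in\cV.$$
The third basis is impossible: a suitable $\mu$ with two atoms has $\int x^{a+ib}d\mu=0$, whereas $pm^{a+ib}\ne0$. For the other two bases the equations determine $(m,p)$. They are equivalent to (\ref{eq:pyth}) with exponent $a$, $\kappa=0$ and $d(x,m)=x^a(\phi(x)-\phi(m))^2$, where $\phi(x)=x^b$ or $\log x$.

\medskip
\emph{Step 2: the form of the score when $D\psi\notin\cV$.} We assume this for the rest of the proof. Equations (\ref{eq:mixed}) and (\ref{eq:ode}) force $\beta\equiv0$ and $c_t=\gamma pc_p$. Hence $c=C(u)$, where $u=pe^{\gamma t}$ and $C'>0$. Let $\Phi$ solve $u\Phi'-\Phi=C$, so that $\Phi''=C'/u>0$. Put
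$$v(t,x):=e^{\gamma t}w(e^{-t}x),\qquad\text{so that}\qquad v_t=ke^{\gamma t}\psi(e^{-t}x).$$
The first equation in (\ref{eq:grad}) reads $\ell_p=\partial_p(\Phi'(u)v)$. So $\ell=\Phi'(u)v(t,x)+s(t,x)$, with $s$ continuous. The second equation then says that $s_t$ is a smooth function of $t$ times $\psi(e^{-t}x)$. With a bar denoting integration against $\mu$, we have for $p<1$
$$F(t,p;\mu)=\Phi(u)+\Phi'(u)\big(\bar v(t)-u\big)+\bar s(t).$$
By Proposition \ref{prop:foc} i) and (\ref{eq:normalize}),
\begin{equation}\label{eq:uv}
pe^{\gamma t}=\bar v(t)\qquad\text{for }(t,p)\in T(\mu).
\end{equation}

Let $t\in M(\mu)$ and $\tau\in\R$. For small $u>0$, consider the measure $u\mu/\bar v(t)$, and compare the two reports $(t,ue^{-\gamma t})$ and $(\tau,ue^{-\gamma\tau})$. The first is optimal, so
\begin{equation}\label{eq:key}
\bar s(\tau)-\bar s(t)+\Phi'(u)\big(\bar v(\tau)-\bar v(t)\big)\le0\qquad\text{for all small }u>0,
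\end{equation}
and equality implies $\tau\in M(\mu)$. If $\tau\in M(\mu)$, we may exchange $t$ and $\tau$ and obtain equality for all small $u$. As $\Phi'$ is strictly increasing, we conclude that, for $t\in M(\mu)$,
\begin{equation}\label{eq:tie}
\tau\in M(\mu)\iff\bar v(\tau)=\bar v(t)\ \text{ and }\ \bar s(\tau)=\bar s(t).
\end{equation}

If $k=0$, then $v(t,x)=x^\gamma$ and $M(\mu)=\argmax\bar s$. This is (\ref{eq:pyth}) with $\kappa=0$ and $d(x,m)=s(\log x,x)-s(\log m,x)$, which is a cost by (N).

\medskip
\emph{Step 3: a cone of weights.} Assume now $k\ne0$. Then $s_t=a(t)v_t$ for a smooth function $a$, and
\begin{equation}\label{eq:sv}
\bar s(\tau)-\bar s(t)=\int_t^\tau a\,d\bar v.
\end{equation}
The integral of a smooth function against a continuous one is defined by integration by parts. Thus (\ref{eq:sv}) extends from smooth densities to all $\mu$.

Since $D\psi\notin\cV$, some $f_0\in\cL_s$ has $\bar v'(0)=0$ and $\bar v''(0)=-k\langle D\psi,f_0\rangle\ne0$. Choose $\kappa=\pm1$ so that $\kappa\bar v''(0)<0$ for $f_0$, and write $\varphi_\mu:=\kappa\bar v$ for any $\mu$. We shall prove that
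\begin{equation}\label{eq:goal}
M(\mu)=\argmax\varphi_\mu\qquad\text{for all }\mu.
\end{equation}
Together with (\ref{eq:uv}), this gives (\ref{eq:pyth}) with
\begin{equation}\label{eq:dw}
d(x,m)=\kappa\big(x^\gamma-m^\gamma w(x/m)\big).
\end{equation}
This function is homogeneous, and it is a cost by (\ref{eq:goal}) applied to $\delta_x$.

Let $\cK$ be the set of smooth functions $b$ on $\R$ such that
$$\int_t^\tau b\,d\varphi_\mu\le0\qquad\text{for all }\mu,\ t\in M(\mu),\ \tau\in\R.$$
It is a convex cone, closed under locally uniform convergence of $b$ and $b'$ to a smooth limit. It is invariant under translations, because $M(\mu^h)=M(\mu)+h$ and $\varphi_{\mu^h}=e^{\gamma h}\varphi_\mu(\cdot-h)$. Taking $\mu=f_0$ and $t=0$ gives $b(0)\varphi_{f_0}''(0)\le0$. So all elements of $\cK$ are non-negative.

Moreover, (\ref{eq:key}) shows that $\cK\ne\{0\}$. If $\Phi'(0+)=-\infty$, then $\cK$ contains the constant $-\kappa$. Otherwise it contains $\kappa(a+\Phi'(0+))$, and if this function is identically zero, it contains the constant $\kappa$. By summing translates, we find in $\cK$ a function positive on any given compact interval.

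\medskip
\emph{Step 4: proof of (\ref{eq:goal}) when every $M(\mu)$ is an interval.} Let $f$ be a smooth probability density, $t\in M(f)$ and $\tau>t$. Let $g$ be the probability density proportional to $f_0^{\tau+\varepsilon}$. For small $\varepsilon>0$ we have $\tau+\varepsilon\in M(g)$ and $\varphi_g'(\tau)>0$.

Consider the set of $y\in[0,1]$ for which $M((1-y)f+yg)$ meets $(-\infty,\tau]$, and the set for which it meets $[\tau,\infty)$. Both are non-empty, they cover $[0,1]$, and they are closed by Lemma \ref{lem:basic} ii). So they have a common point $y$, and then $\tau\in M((1-y)f+yg)$. Since $\psi\in\cV_0$, this implies
$$(1-y)\varphi_f'(\tau)+y\,\varphi_g'(\tau)=0.$$
Hence $\varphi_f'(\tau)\le0$. In the same way $\varphi_f'(\tau)\ge0$ for $\tau<t$.

Now approximate an arbitrary $\mu$ by smooth densities supported in a fixed compact set. Their magnitudes are bounded by (N). So there is a point $t_*$ such that $\varphi_\mu$ is non-decreasing before $t_*$ and non-increasing after it. Let $t\in M(\mu)$, and take $b\in\cK$ positive between $t$ and $t_*$. The inequality $\int_t^{t_*}b\,d\varphi_\mu\le0$ gives $\varphi_\mu(t)=\varphi_\mu(t_*)$, so $t$ is a maximizer. If $\tau$ is another maximizer, then $\bar v$ is constant between $t$ and $\tau$. By (\ref{eq:sv}) and (\ref{eq:tie}), $\tau\in M(\mu)$.

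\medskip
\emph{Step 5: proof of (\ref{eq:goal}) when some $M(\nu)$ is not an interval.} By (\ref{eq:tie}) and (\ref{eq:sv}), there are $t_0<t_1$ in $M(\nu)$ such that $\varphi_\nu(t_0)=\varphi_\nu(t_1)$ and $\varphi_\nu$ is not constant on $[t_0,t_1]$. Put $R:=t_1-t_0$.

We claim that, for $b\in\cK$, the derivative $b'$ has a zero in every closed interval of length $R$. If not, translate so that the interval is $[t_0,t_1]$. There $b>0$, since $b\ge0$ on $\R$ and $b'\ne0$. The function $J(\tau):=\int_{t_0}^\tau b\,d\varphi_\nu$ is non-positive, and $J(t_1)=0$ because both endpoints are in $M(\nu)$. Therefore
$$0=\int_{t_0}^{t_1}d\varphi_\nu=\int_{t_0}^{t_1}\frac{dJ}b=\int_{t_0}^{t_1}\frac{Jb'}{b^2}\,d\tau.$$
So $J\equiv0$ and $\varphi_\nu$ is constant on $[t_0,t_1]$, a contradiction.

Fix a non-zero $b\in\cK$. Put $B(t):=\int_{t-R}^{t+R}b$ and $B_H(t):=\int_0^HB(t+h)\,dh$ for $H>0$. Then $B_H\in\cK$ and $B_H'(t)=B(t+H)-B(t)$. For $t\in[y,y+R]$ we have $\int_y^{y+R}b\le B(t)\le\int_{y-R}^{y+2R}b$. The claim, applied to $B_H$ with $H=|y-z|$, therefore gives
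$$\int_y^{y+R}b\le\int_{z-R}^{z+2R}b\qquad\text{for all }y,z.$$
So $B$ is bounded, and $B_H(0)/H$ stays between two positive constants as $H\to\infty$. Also $B_H'/H\to0$ uniformly. Along a subsequence, $B_H/H$ converges to a positive constant. Hence $1\in\cK$, which means that $M(\mu)\subset\argmax\varphi_\mu$ for all $\mu$.

For the reverse inclusion, put $j(h):=\varphi_\nu(t_0)-\varphi_\nu(h)$ on $[t_0,t_1]$. This function is non-negative and not identically zero, and it vanishes at both endpoints. Apply (\ref{eq:tie}) and (\ref{eq:sv}) to $\nu^y$ and integrate by parts. We get $\int_{t_0}^{t_1}a'(y+h)j(h)\,dh=0$ for all $y$. So $\int_{t_0}^{t_1}a(y+h)j(h)\,dh$ does not depend on $y$.

Suppose that $t\in M(\mu)$, $\tau\notin M(\mu)$ and $\bar v(\tau)=\bar v(t)$. Then (\ref{eq:key}), applied to $\mu^h$, gives $\int_t^\tau a(y+h)\,d\bar v(y)<0$ for every $h$. Integrating against $j(h)\,dh$ shows that a constant multiple of $\bar v(\tau)-\bar v(t)$ is negative. This is absurd, and (\ref{eq:goal}) is proved.
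\end{proof}

\subsection{Uniqueness of risk quantization}

\begin{theorem}\label{thm:axiom}
For a magnitude-propensity measure $T$, the following are equivalent.
\begin{enumerate}
\item[i)] $T$ satisfies (C) and (R), and is elicited by a score which is continuous at zero.
\item[ii)] $T=T_\gamma$ on $\mathcal X$ for some $\gamma>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:Tgamma} shows that ii) implies i). Assume i).

\medskip
\emph{Step 1: consequences of (R) and (C).} Let $(m,p)\in T(X)$ and $P(A)=p$. Since $ES_p(X)\one_A\le_{icx}X$, (R) gives
\begin{equation}\label{eq:ES}
m\ge ES_p(X)\ge\E X.
\end{equation}
For $f\in\cL_s$, put $N_f(x):=\int_x^\infty f$, and call $\theta\ge0$ a \emph{threshold} of $f$ if $N_f(\theta)=1$. The thresholds of $f$ form a non-empty compact interval. Take $X$ with $\mu_X=pf$, where $p=1/|f|$. Then $(1,p)\in T(X)$ and $P(X>\theta)=p$. So (\ref{eq:ES}) gives
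\begin{equation}\label{eq:tail}
\int_\theta^\infty xf(x)\,dx\le1,\qquad\text{and hence }\theta<1.
\end{equation}
For $0<\sigma<1$, (C) shows that $(1,p)\in T(\sigma X+(1-\sigma)\one_{X>\theta})$. This risk has a density of bounded variation. By Proposition \ref{prop:foc} ii), every $\xi\in\cV$ satisfies
\begin{equation}\label{eq:shift}
\langle\xi(\sigma\,\cdot),f\one_{(0,\theta]}\rangle+\langle\xi(1-\sigma+\sigma\,\cdot),f\one_{(\theta,\infty)}\rangle=\langle\xi,f\rangle.
\end{equation}

In Steps 2 and 3 we show that all elements of $\cL_s$ have a common threshold. Suppose that they do not.

\medskip
\emph{Step 2: then every $\xi\in\cV$ is affine on $(0,1)$.} By Helly's theorem on the line, two densities $f_0,f_1\in\cL_s$ have disjoint intervals of thresholds. Write $N_i=N_{f_i}$. We may assume $N_0<1<N_1$ on the closure of an open interval $I$, with $\bar I\subset(0,1)$. After mixing in a small amount of a density from Lemma \ref{lem:basic} iii), we may also assume $f_0,f_1>0$ on $I$.

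A point $\theta\in I$ is a threshold of $f_\omega:=(1-\omega)f_0+\omega f_1$ when $\omega=\omega(\theta):=(1-N_0(\theta))/(N_1(\theta)-N_0(\theta))$. This function is smooth, with $\omega'=f_\omega/(N_1-N_0)>0$. Fix $\xi$ and $\sigma$, and put
$$g(x):=\xi(1-\sigma+\sigma x)-\xi(\sigma x),\qquad\Gamma_i(\theta):=\langle g,f_i\one_{(\theta,\infty)}\rangle.$$
Then $\Gamma_i'=-gf_i$ in the sense of distributions. By (\ref{eq:shift}), there are constants $A_0,A_1$ such that
$$(1-\omega)\Gamma_0+\omega\Gamma_1=A_0+A_1\omega\quad\text{on }I.$$
Differentiating and dividing by $\omega'$ gives $\Gamma_1-\Gamma_0-A_1=(N_1-N_0)g$. Differentiating again gives $(N_1-N_0)g'=0$. So $g$ is constant on $I$.

Let $\Xi$ be a continuous primitive of $\xi$, and consider the open set
$$\Omega:=\{(y,z)=(\sigma x,\,1-\sigma+\sigma x):\ x\in I,\ 0<\sigma<1\}.$$
We have shown that $\Xi(z)-\Xi(y)$ is affine in the direction $(1,1)$ on $\Omega$. That is, $\xi'(z)=\xi'(y)$ as distributions on $\Omega$. Differentiating in $y$ and in $z$ shows that $\xi''=0$ on both projections of $\Omega$. These are $(0,\sup I)$ and $(\inf I,1)$, and they cover $(0,1)$.

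\medskip
\emph{Step 3: the contradiction.} By Proposition \ref{prop:foc} iii), each $\xi\in\cV$ is a multiple of $x$ on $(0,1)$. In particular $w(x)=x$ there. So the elements of $\cV$ which vanish on $(0,1)$ form a line $\R\zeta$. Since $\theta<1$, (\ref{eq:shift}) becomes
\begin{equation}\label{eq:zeta}
\langle\zeta(1-\sigma+\sigma\,\cdot),f\rangle=\langle\zeta,f\rangle,\qquad f\in\cL_s.
\end{equation}
Thus $\zeta(1-\sigma+\sigma\,\cdot)$ belongs to $\cV$. It vanishes on $(0,1)$, so it equals $A_\sigma\zeta$ for some constant $A_\sigma$. The continuous primitive $Z$ of $\zeta$ which vanishes on $(0,1]$ then satisfies $Z(1+\sigma y)=\sigma A_\sigma Z(1+y)$ for $y>0$. Hence $\sigma A_\sigma$ is a continuous multiplicative function of $\sigma$, tending to $1$ as $\sigma\to1$, and $Z(1+y)$ is a non-zero multiple of $y^b$ for some $b>0$.

So $\zeta$ has one sign, and by Lemma \ref{lem:basic} iii) its value on $\cL_s$ is not zero. Now (\ref{eq:zeta}) gives $A_\sigma=1$, that is, $b=1$. Therefore $\one_{(1,\infty)}\in\cV$, with some value $\pi>0$ on $\cL_s$. In other words, $P(X>m)=\pi p$ whenever $\mu_X$ is smooth and $(m,p)\in T(X)$.

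Choose a bounded $U>0$ with a smooth density and with $P(U>\E U)<\pi/2$. By (\ref{eq:ES}), every propensity of $1+U/n$ is less than $1/2$. By Lemma \ref{lem:basic} ii), these propensities tend to $1$. This is the desired contradiction.

\medskip
\emph{Step 4: $w$ is piecewise affine.} Let $\theta<1$ be a common threshold, so that $\chi:=\one_{(\theta,\infty)}\in\cV$. Proposition \ref{prop:foc} iii) shows that $\theta>0$. Then $\chi-w$ spans $\cV_0$, and (\ref{eq:ode}) takes the form $Dw=bw-(b-\gamma)\chi$ for some real $b$. Since $w(1)=1$, there is a constant $a$ such that
$$w(x)=ax^b\quad\text{on }(0,\theta],\qquad w'(x)=\gamma x^{b-1}\quad\text{on }(\theta,\infty).$$
If $\gamma=0$, then $\chi-w$ vanishes on $(\theta,\infty)$ and is negative on $(0,\theta)$. By Lemma \ref{lem:basic} iii) it cannot belong to $\cV_0$. So $\gamma\ne0$.

By (\ref{eq:shift}), the function equal to $w(\sigma x)$ for $x\le\theta$ and to $w(1-\sigma+\sigma x)$ for $x>\theta$ belongs to $\cV$, which is spanned by $w$ and $\chi$. Differentiating on $(\theta,\infty)$, we see that $(1-\sigma+\sigma x)^{b-1}$ is proportional to $x^{b-1}$. Hence $b=1$, and
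$$w(x)=ax\quad\text{on }(0,\theta],\qquad w(x)=1+\gamma(x-1)\quad\text{on }[\theta,\infty).$$
Continuity at $\theta$ gives $a\theta=1-\gamma(1-\theta)$. The equation $\int wf=1$ reads
$$a\int_0^\theta xf\,dx=\gamma\Big(1-\int_\theta^\infty xf\,dx\Big).$$
Taking $f\in\cL_s$ which charges $(0,\theta)$ and using (\ref{eq:tail}), we get $a/\gamma\ge0$.

\medskip
\emph{Step 5: identification of the parameters.} If $\gamma<0$, then $a>0$, contrary to $a/\gamma\ge0$.

If $\gamma=1$, then $w(x)=x$. For every smooth $\mu_X$ we would have
$$\E X=mp=mP(X>\theta m)\le\theta^{-1}\sup_{x>0}xP(X>x).$$
For large $n$, this fails for a smooth $\mu_X$ which is supported in $[1,n+1]$, bounded by $x^{-2}$, and equal to $x^{-2}$ on $[2,n]$.

So $\gamma>0$ and $\gamma\ne1$. Then $w\ne x^\gamma$, so $k\ne0$. Also $D\psi\notin\cV$, since otherwise $\cV$ would consist of smooth functions. Steps 3 to 5 of the proof of Theorem \ref{thm:class} therefore apply, and $T$ is given by (\ref{eq:pyth}) with the cost (\ref{eq:dw}). In particular, $x^\gamma-w(x)$ has the sign of $\kappa$ for all $x\ne1$.

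If $\gamma<1$, this function is positive near $0$ and negative near $1$, which is impossible. Hence $\gamma>1$. The function is then positive near $1$, so $\kappa=1$, and its positivity near $0$ requires $a\le0$. Thus $a=0$ and $w=w_\gamma$. By Proposition \ref{prop:Tgamma} i), $T=T_\gamma$.
\end{proof}

\subsection{Discussion and examples}

The remaining parameter has a direct meaning. The quantizer $T_\gamma$ rounds a loss to $m$ if it exceeds $(1-1/\gamma)m$, and to zero otherwise. The pair of \cite{FP} is the only member of the family which rounds each loss to the nearer of $0$ and $m$.

\begin{example}[The class of Theorem \ref{thm:class} is infinite-dimensional]
Let $w:(0,\infty)\to(0,1]$ be continuous with $w(1)=1$. Assume that $x^{-\gamma}w(x)$ is strictly increasing on $(0,1]$ and strictly decreasing on $[1,\infty)$. Let $m$ maximize $m^\gamma\int w(x/m)\,\mu_X(dx)$, and let $p=\int w(x/m)\,\mu_X(dx)$. This defines a magnitude-propensity measure of the form (\ref{eq:pyth}), with $\kappa=1$.
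\end{example}

\begin{example}[No condition in Theorem \ref{thm:axiom} i) can be dropped]
Each of the following magnitude-propensity measures satisfies all the conditions except the one indicated.
\begin{itemize}
\item \emph{Continuity at zero:} the frequency-severity pair $m=\E[X|X>0]$, $p=P(X>0)$. Here $\gamma=\kappa=0$ and $d(x,m)=(x-m)^2$ for $x>0$.
\item \emph{Axiom (C):} $m=\E X^2/\E X$, $p=\E X/m$. Here $\gamma=1$, $\kappa=0$ and $d(x,m)=x(x-m)^2$.
\item \emph{Elicitability:} $m=\operatorname{ess\,sup}X$, $p=\E X/m$.
\item \emph{Axiom (R):} the previous example with $\gamma=1/2$ and $w(x)=x\wedge1$. This is the least-squares approximation of the survival function by $p\one_{[0,m)}$. By Legendre duality, $p$ maximizes $p\int_0^{1-p/2}Q_X$ and $m=\frac2p\int_0^{1-p/2}Q_X$, which gives (C).
\end{itemize}
The first three satisfy (R) because $mp=\E X$. None of the four is a $T_\gamma$. Indeed, for $0<P(A)<1$ and small $\varepsilon>0$, we have $T_\gamma(\one_A+\varepsilon\one_{A^c})=\{(1,P(A))\}$, while all four report a larger propensity.
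\end{example}

\begin{remark}[On monotonicity of the magnitude]
The restriction to equal propensities in (R) is necessary. The 2021 preprint \cite{FP} states that the magnitude of $T_2$ is monotone in the convex order, but this does not hold in general. Let $X$ take the values $20$ and $1$ with probabilities $0.01$ and $0.99$. Let $Y$ take the values $20$, $5$ and $0$ with probabilities $0.01$, $0.198$ and $0.792$. Then $X\le_{cx}Y$, while $T_2(X)=\{(20,0.01)\}$ and $T_2(Y)=\{(1.19/0.208,\,0.208)\}$. The magnitude falls from $20$ to about $5.7$. The quantity which is always monotone is $m\sqrt p$.
\end{remark}

\section{Variants of risk quantization: other metrics and more points}\label{sec:variants}

\subsection{Wasserstein metrics of other orders}

\begin{proposition}
For $1\le r<\infty$, let $T^{(r)}(X)$ be the set of $(m,p)\in\mathcal R$ minimizing the $W_r$ distance from the law of $X$ to $(1-p)\delta_0+p\delta_m$. Then $T^{(r)}$ is elicitable, in the sense of Definition \ref{def:el}, if and only if $r=2$.
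\end{proposition}

\begin{proof}
The magnitudes are the maximizers of $\E(X^r-|X-m|^r)_+$, and the associated propensities are those with $P(X>m/2)\le p\le P(X\ge m/2)$. So $T^{(r)}$ is a magnitude-propensity measure. Suppose that it is elicitable. By the first-order condition in $m$, the space $\cV$ has the basis
$$\chi=\one_{(1/2,\infty)},\qquad\psi(x)=\operatorname{sgn}(x-1)\,|x-1|^{r-1}\chi(x).$$
Continuity of $w$ at $1/2$ forces $w=\chi+2^{r-1}\psi$, and continuity at $1$ excludes $r=1$. On $(1/2,\infty)$, (\ref{eq:ode}) takes the form $x\psi'=A+B\psi$ with constants $A,B$. Hence $\psi'=(r-1)|x-1|^{r-2}$ is proportional to $x^{B-1}$, so $r=2$. The converse is Proposition \ref{prop:Tgamma}.
\end{proof}

\subsection{Three-point quantization}

The three-point summary, suggested in \cite{FP} and developed in \cite{BGMO}, reports a quadruple $(m_1,m_2,p_1,p_2)$ with $0<m_1<m_2$. The quadruple is optimal if its proxy $(1-p_1-p_2)\delta_0+p_1\delta_{m_1}+p_2\delta_{m_2}$ is nearest to the law of $X$ in $W_2$. The next argument is a version of the strengthened convex level set condition of \cite{FFHR}.

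\begin{proposition}
There is no real-valued function of a quadruple and a loss, continuous or not, whose expectation is uniquely minimized at the optimal quadruple for every finitely supported law which has a unique optimal quadruple.
\end{proposition}

\begin{proof}
We first construct two laws. The measure $2\delta_1+\delta_4+\delta_6$ has exactly two optimal codebooks $(m_1,m_2)$, namely $(4,6)$ and $(1,5)$, both with distortion $2$. For $z\in(2,3)$ and small $\varepsilon>0$, put
$$b=5+\varepsilon,\quad\eta=\frac{2\varepsilon}{b-z},\quad\pi=52-(2-\eta)b^2,\quad x=\frac{\pi-\eta z}{\pi-\eta},\quad y=\frac{4-\eta z}{1-\eta},$$
and $\mu_z:=(\pi-\eta)\delta_x+\eta\delta_z+(1-\eta)\delta_y+\delta_6$. As $\varepsilon\to0$, $\mu_z$ tends to the previous measure. For small $\varepsilon$, an optimal codebook is therefore close to $(4,6)$ or to $(1,5)$. Its non-zero cells are $\{z,y\},\{6\}$ in the first case and $\{x,z\},\{y,6\}$ in the second. The centroids and masses of these cells give the quadruples
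$$(4,6,1,1)\qquad\text{and}\qquad(1,b,\pi,2-\eta).$$
Both have $p_1m_1^2+p_2m_2^2=52$. So they have the same distortion, and both are optimal. Take two values of $z$ with the same $\varepsilon$, divide the masses by $5$, and put the remaining mass at zero. We obtain laws $P_1,P_2$ with a common optimal quadruple $r$. They also have optimal quadruples $r_1\ne r_2$ with the same codebook $(1,b)$. No atom lies on the boundary of a cell.

Suppose that a function as in the statement exists. Let $P$ be one of $P_1$, $P_2$, $(P_1+P_2)/2$. An optimal quadruple for $P$ is the unique optimal one for any strict mixture of $P$ with the proxy of that quadruple. Letting the weight of the proxy tend to zero, we see that it minimizes the expectation under $P$.

Thus $r$ is a minimizer under $P_1$ and under $P_2$, and $\bar r:=(r_1+r_2)/2$ is a minimizer under $(P_1+P_2)/2$. It follows that $\bar r$ is also a minimizer under $P_1$. It is then a minimizer under the equal mixture of $P_1$ and the proxy of $\bar r$. But the unique optimal quadruple of this mixture is $(r_1+\bar r)/2\ne\bar r$, a contradiction.
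\end{proof}

The codebook $(m_1,m_2)$ alone does minimize an expected loss. What fails is its joint elicitation with both weights.

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary}

On the class $\mathcal X$, and for the scores of Definition \ref{def:el}, a magnitude-propensity measure is elicitable exactly when it has the Pythagorean form (\ref{eq:pyth}). If the score is continuous at zero, comonotonic additivity and risk aversion at equal propensity reduce this infinite-dimensional class to the quantizers $T_\gamma$. These have the explicit score (\ref{eq:score}) and the subadditive index $mp^{1/\gamma}$. The pair of Faugeras and Pag\`es is one of them, and it is the only elicitable pair among the two-point $W_r$ projections.

\subsection{Perspective}

Three questions are not settled here.
\begin{enumerate}
\item[(a)] \emph{Discontinuous scores.} A maximizer $m$ of $mP(X\ge m)$, reported with $p=P(X\ge m)$, satisfies (\ref{eq:pyth}) with a discontinuous cost. We do not know whether Theorem \ref{thm:class} extends to all measurable scores.
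\item[(b)] \emph{More points.} With several magnitudes, scaling and thinning no longer act transitively on the reports, so our smoothing argument does not apply. The elicitable summaries of this kind remain to be classified.
\item[(c)] \emph{Covariates.} The score (\ref{eq:score}) defines a joint regression of magnitude and propensity on covariates, without a model for the conditional law. Its statistical theory remains to be developed.
\end{enumerate}

\end{document}
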